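# The Sample Complexity of Density Peaks Clustering with Gaussian Noise Features

Claude

*Autonomous unpublished manuscript*

**Abstract**—Density peaks clustering links every point to its nearest neighbor of higher density and cuts the resulting tree at selected centers. It is consistent for a fixed density, but existing guarantees do not say how many samples it needs in high dimension. Here, we append $d\to\infty$ independent standard Gaussian features to a fixed, regular, compactly supported signal density. If the signal has a unique non-degenerate highest peak and the sample size satisfies $n^{2/d}=o(d)$, we prove that no choice of centers is asymptotically more accurate than placing all points in one cluster. This holds for the $k$-NN density estimator, with $k$ between a fixed power of $\log n$ and $\sqrt n$, and also for the true density. For well-separated classes and the true density, the bound is sharp: the class peaks succeed as centers when $n^{2/d}/d\to\infty$. If instead the class peaks have equal heights, the threshold falls from $d^{(1/2+o(1))d}$ to $d^{(1/4+o(1))d}$ samples. In a two-class example with known density, changing the mixing weights from 50:50 to 51:49 thus doubles the exponent of the sample complexity.

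**Index Terms**—Density-Based Clustering, Density Peaks, Sample Complexity, Lower Bounds, Random Recursive Trees

## 1 Introduction

In density-based clustering, groups are defined by the peaks of a density and the valleys between them [1]. Quick shift [2] and density peaks clustering (DPC) [3] find the groups without computing gradients. Each observation points to the closest observation of higher density, and the pointers are followed until a center is reached.

Tobin and Zhang [4] analyzed DPC with a $k$-NN density estimator. Their Theorem 2 shows that, once the modes are located, the interiors of the attraction regions are labeled correctly for all sufficiently large samples. The required sample size depends on the density in an unspecified way. They apply the method to data with up to 256 features and observe that neural density estimators could be substituted. It is natural to ask how small the sample size can be made, and whether better density estimates or better center selection can reduce it.

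In this work, we show that the assignment rule itself imposes a super-exponential sample size. We consider data with a fixed number of informative features and $d$ Gaussian noise features. For a fixed regular signal with well-separated classes, ranked by the true density, the results are as follows.

| Signal density | Every choice of centers fails | The class peaks succeed as centers |
|---|---|---|
| One non-degenerate highest peak | $n^{2/d}\ll d$ | $n^{2/d}\gg d$ |
| Class peaks of equal height | $n^{2/d}\ll \sqrt d$ | $n^{2/d}\gg \sqrt{d\log d}$ |

Failure means that the accuracy is asymptotically no better than that of a single cluster. The lower bounds need no separation assumption. They also hold for the $k$-NN estimator with $(\log n)^{41}\le k\le\sqrt n$, which covers the choice $\lfloor0.9\sqrt n\rfloor$ recommended in [4].

The failure does not come from uninformative neighbors. For separated classes, a typical point shares its class with its nearest neighbor as soon as $n^{1/d}\to\infty$. The difficulty is that every assignment path passes through the densest points, where the class information is lost.

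Section 2 reviews earlier work, and Section 3 defines the method and the model. Section 4 gives the bounds, an example and the limitations, and Section 5 concludes. Complete proofs are in the supplementary material that follows the references.

## 2 Related Work

The guarantees in [4] build on analyses of quick shift [5] and Quickshift++ [6]. The assignment proof in [6] works by making all relevant links short. In our model, typical nearest-neighbor distances are at least of order $\sqrt d\,n^{-1/d}$, so this approach needs $n^{2/d}\gtrsim d$. Our results show that the requirement is real when one peak is highest, and avoidable when the peaks are tied.

The decision graph is studied in [7], other hill-climbing rules in [8], and a gradient-guided variant of DPC in [9]. These works prove convergence in fixed dimension. A minimax lower bound for cluster trees appears in [10], and a hard instance for robust single linkage in [11]. Our instances are statistically easy, since the classes are determined by a few coordinates. We know of no earlier dimension-dependent lower bound for DPC that allows the true density and arbitrary centers.

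Several ingredients are familiar. Distance concentration is described in [12], and the separation scale $d^{1/4}$ arises in distance-based learning of Gaussian mixtures [13]. Points near the mean are known to attract nearest-neighbor links [14]. The uniform recursive tree is the infinite-dimensional analogue of the random nearest-neighbor tree [15], and label transmission on it is studied in [16]. Our main technical task is to control the entire tree, which may have $d^{\Theta(d)}$ vertices, and to show that its paths do not merge before reaching the top.

## 3 Density Peaks Clustering with Noise Features

### 3.1 The Method

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^p$. We rank the points either by $f$ or by the estimator $\hat f_k(x)\propto r_k(x)^{-p}$, where $r_k(x)$ is the distance to the $k$-th nearest neighbor. Ties are broken arbitrarily.

**Definition 1.** *The parent $b(x)$ of a sample point $x$ is the nearest sample point ranked denser than $x$. These links form a tree rooted at the densest point. The subtree $\mathcal T_x$ consists of $x$ and all points whose paths pass through $x$.*

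**Definition 2.** *A set of centers is any subset of the sample containing the root. Its clustering assigns each point to the first center on its path.*

DPC selects centers from the decision graph, and quick shift selects them by link length. Definition 2 also allows rules that see the true labels.

### 3.2 The Model

Let $g$ be a fixed density on $\mathbb R^q$. The observations are distributed as
$$X=(\Delta T,\,Y)\in\mathbb R^{q+d},\qquad T\sim g,\quad Y\sim N(0,I_d),$$
with $T$ and $Y$ independent. Limits are taken along arbitrary sequences with $n\to\infty$, $d\to\infty$ and $\Delta\ge1$. We write
$$\theta=n^{-2/d}.$$

**Assumption 1.** *The support $\mathcal K$ of $g$ is compact, and $g$ is Lipschitz and bounded away from zero on it. For some $c>0$, $\operatorname{vol}(\mathcal K\cap B(t,r))\ge cr^q$ whenever $t\in\mathcal K$ and $r\le1$.*

**Assumption 2.** *The global maximum of $g$ is attained at a single point $t^*$, interior to $\mathcal K$. Near $t^*$, $g$ is $C^4$ with negative definite Hessian.*

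The classes are given by a fixed measurable partition $\mathcal K_1,\dots,\mathcal K_J$ of $\mathcal K$, with weights $\pi_j=\mathbb P(T\in\mathcal K_j)>0$.

**Definition 3.** *The accuracy of a clustering is the largest fraction of points labeled correctly by a one-to-one matching between some of the clusters and some of the classes.*

The accuracy of a single cluster tends to $\max_j\pi_j$.

## 4 Theoretical Analysis

### 4.1 Lower Bound

**Theorem 1** (**Failure for All Centers**). *Let Assumption 1 hold, and suppose that either*

*(a) $\Delta^4=o(d\theta^2)$, or*

*(b) Assumption 2 holds and $\Delta^4=o(d\theta)$.*

*Rank the points by $f$, or by $\hat f_k$ with $(\log n)^{41}\le k\le\sqrt n$. Then, for each class $j$,*
$$\frac1n\max_x\Big|\#\{i:X_i\in\mathcal T_x,\ T_i\in\mathcal K_j\}-\pi_j|\mathcal T_x|\Big|\to0$$
*in probability. The largest accuracy over all sets of centers converges in probability to $\max_j\pi_j$.*

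Every subtree holding a positive fraction of the sample therefore has the class proportions of the whole sample. Any assignment guarantee covering more than the largest class needs a sample size beyond this range.

The theorem remains true if $Y$ is conditioned on $\|Y\|\le d$. In its range, $n\le d^{d/2}$ eventually, so the conditioning changes the law of the sample by $o(1)$ in total variation. The density is then compactly supported and bounded below on its support, as assumed in [4].

### 4.2 Upper Bound

**Definition 4.** *The classes are well separated if, for some $\gamma>0$, their pairwise distances are at least $\gamma$ and their diameters are at most $\gamma/2$. Their peak imbalance is*
$$h=\log\frac{\max_j\max_{\mathcal K_j}g}{\min_j\max_{\mathcal K_j}g}.$$

**Theorem 2** (**Cluster Recovery**). *Let Assumption 1 hold with well-separated classes. Rank the points by $f$, and take the densest sample point of each class as the centers. If*
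$$\frac{\Delta^4}{d\theta\,(h+\theta\log\log n)}\to\infty,$$
*then the accuracy converges to one in probability.*

Setting $\Delta=1$ in the two theorems gives the table in Section 1. When $n\le e^{O(d)}$, they locate the required separation at $\Delta=d^{1/4}$, up to a factor $(\log\log n)^{1/4}$. For comparison, nearest neighbors become reliable much earlier.

**Proposition 1** (**Nearest Neighbors**). *Let Assumption 1 hold with well-separated classes and $\Delta=1$. If $n^{1/d}\to\infty$, then $X_1$ and its nearest neighbor have the same class with probability tending to one.*

### 4.3 An Illustrative Example

Let $g_0(t)\propto2-t^2$ on $[-1,1]$, and set $g(t)=\pi g_0(t)+(1-\pi)g_0(t-6)$. Take $\Delta=1$ and $n=\lceil d^{\alpha d}\rceil$, and rank by the true density. The best achievable accuracy has the following limits.

| | $0<\alpha<1/4$ | $1/4<\alpha<1/2$ | $\alpha>1/2$ |
|---|---|---|---|
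| $\pi=0.50$ | $0.50$ | $1$ | $1$ |
| $\pi=0.51$ | $0.51$ | $0.51$ | $1$ |

The intuition for the middle column is as follows. The densest points have squared noise norms of order $d\theta$. Their squared distances fluctuate by about $\theta\sqrt d$, which is too little to cross the gap once $\alpha>1/4$.

With unequal peaks, however, about $e^{ch/\theta}$ points of the higher class outrank the entire lower class. Choosing the nearest of so many candidates saves about $\sqrt{hd\theta}$ in squared distance. This exceeds the cost of crossing the gap whenever $\alpha<1/2$.

### 4.4 Limitations

The results are asymptotic, and the exponent 41 is not optimized. Smaller values of $k$ are not covered. Theorem 2 uses the true density and given centers, so sharpness is not claimed for $\hat f_k$ or for the decision graph.

The Component-wise Peak-Finding algorithm of [4] applies the same assignment rule within components of the mutual $k$-NN graph. Theorem 1 covers it on the event that this graph is connected and no outliers are removed. We do not analyze the other case.

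## 5 Conclusion and Future Work

For a fixed regular signal with one non-degenerate highest peak and $d$ Gaussian noise features, DPC needs $d^{(1/2-o(1))d}$ samples to improve on a single cluster. Neither the true density nor an ideal choice of centers removes this requirement. It remains to close the $\log\log n$ gap, to treat small $k$, and to determine whether merging dense points before assignment, as in [6], lowers the threshold.

---

# Supplementary Material

## A Preliminaries

Put $L=\log n$, let $\mu$ be the law of $X$, and fix $\epsilon\in(0,1/2)$. Positive constants $c,C$ may depend on $g$, the classes and $\epsilon$. "Whp" means with probability tending to one. We pass to subsequences freely.

Write a point as $x=(\Delta t,\sqrt S\,U)$ with $\|U\|=1$. We call $(t,S)$ its *shell* and $U$ its *direction*. Given the shells, the sample directions are independent and uniform.

**Gaussian balls.** For $\|y\|^2=S$, let $F_S(s)=\mathbb P(\|Y-y\|^2\le s)$, and put $F=F_0$. Marginals of log-concave functions are log-concave [17], so $F_S$ is log-concave. Comparing with the volume of the ball gives
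$$(cs/d)^{d/2}\le F_S(s)\le(Cs/d)^{d/2}\qquad(S,s\le4d).\tag{1}$$
We also have
$$\frac{d-s}{2s}\le\frac{F_S'(s)}{F_S(s)}\le\frac{d+\sqrt{Ss}}{2s},\qquad \frac{s}{d+\sqrt{Ss}}\le\frac{-\partial_SF_S(s)}{F_S'(s)}\le\frac sd.\tag{2}$$
For the first inequality, $F_S'(u)$ equals $u^{d/2-1}e^{-u/2}$ times a nondecreasing function. Integrate over $u\le s$, using $e^{(s-u)/2}\le(s/u)^{s/2}$.

For the others, $-\partial_SF_S$ is the noncentral chi-square density with $d+2$ degrees of freedom, and is at most $F_S/2$. Its ratio to $F_S'$ is $\sqrt{s/S}\,I_{d/2}(z)/I_{d/2-1}(z)$ with $z=\sqrt{Ss}$. The Bessel recurrence gives $d/z\le I_{d/2-1}/I_{d/2}\le d/z+1$.

Next, $\log F$ is concave in $\log s$, and
$$\frac{sF'(s)}{F(s)}\ge\begin{cases}c\sqrt d,& s\le d+C\sqrt d,\\ c\sqrt{d\min(d,L)},&F(s)\le n^{-1/2}.\end{cases}\tag{3}$$
The first bound follows from a secant and the central limit theorem. For the second, Chernoff's bound places the $n^{-1/2}$-quantile at $de^{-u}$ with $u\le C(\sqrt{L/d}+L/d)$. Take the secant from there to $s=d$.

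**Spherical caps.** Let $\Psi(a)=\mathbb P(\langle U,e\rangle\ge a)$ for uniform $U$ and a unit vector $e$. We use the standard facts
$$-\Psi'(a)\asymp\sqrt d\,(1-a^2)^{(d-3)/2}\ \ (|a|<1),\qquad \Psi(a)\le(1-a^2)^{(d-1)/2}\ \ (0\le a\le1).\tag{4}$$
The fraction of the shell $(t',S')$ within squared distance $D$ of $x$ is $\Psi(a)$, where
$$a=\frac{S+S'+\Delta^2\|t-t'\|^2-D}{2\sqrt{SS'}}.\tag{5}$$

**Scales.** Define $s_0$ by $nF(s_0)=1/L$. Whp every sample point has $S\ge s_0$. Whenever $d\theta\ge c$,
$$1/\theta\le C\min(d,L),\qquad L\le Cd\log d,\qquad s_0\asymp d\theta,\qquad d-s_0\le C\sqrt{dL}.\tag{6}$$
The hypotheses of Theorem 1 imply $d\theta\to\infty$, $\Delta^2=o(d\theta)$ and $\Delta^2=o(\sqrt d)$. We may assume that $\theta$ either tends to zero or is bounded below. In the latter case (b) implies (a), so in case (b) we assume $\theta\to0$.

## B Reduction to a Fixed Ranking

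A *score* ranks points, with smaller values meaning denser. For the true density, set $E(t,S)=S-2\log g(t)$. For $\hat f_k$, define $W(t,S)$ by $\mu(B(x,\sqrt W))=k/n$, and set
$$E=W/\theta_k,\qquad \theta_k=(k/n)^{2/d}\in[\theta,\sqrt\theta].$$
Both scores are strictly increasing in $S$.

**Lemma 1.** *Under the hypotheses of Theorem 1, both scores satisfy the following for $S\le3d$ and $t,t'\in\mathcal K$:*

*(i) $c\le\partial_SE\le C$;*

*(ii) $|E(t,S)-E(t',S)|\le C\Delta^2$;*

*(iii) in case (b), $c\|t-t^*\|^2-C\theta\le E(t,S)-E(t^*,S)\le C\|t-t^*\|^2+C\theta$.*

*For the second score, whp $|r_k^2/\theta_k-E|\le L^{-18}\sqrt d/3$ at every sample point.*

*Proof.* The claims for $f$ follow from the assumptions. For the second score, put
$$H_t(s)=\mu(B(x,\sqrt s))=\mathbb E F_S(s-\Delta^2\|t-T\|^2).$$
Then $F_S(s-C\Delta^2)\le H_t(s)\le F_S(s)$. By the central limit theorem, uniformly in $S$, $H_t(s)\le2k/n$ implies $s\le d+S$.

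For $S\le3d$, (1) now gives $W\asymp d\theta_k$. Implicit differentiation and (2) give (i). Also $|W(t,S)-W(t',S)|\le C\Delta^2$, which proves (ii) when $\theta$ is bounded below.

Suppose $\theta\to0$. By (2), $(\log H_t)'\asymp1/\theta_k$ for $s\asymp d\theta_k$. Fix $t_0\in\mathcal K$ and put $W_0=W(t_0,S)$. As a function of $t$, $H_t(W_0)$ is proportional to $\bar g(t)=\mathbb Eg(t+\xi)$, where $\xi$ has density proportional to $F_S(W_0-\Delta^2\|\xi\|^2)$. Therefore
$$E(t,S)-E(t_0,S)=\lambda\log\frac{\bar g(t_0)}{\bar g(t)}\quad\text{for some }\lambda\in[c,C].$$

By (2), the density of $\xi$ multiplied by $e^{c\|\xi\|^2/\theta_k}$ is radially nonincreasing. Hence $\mathbb E\|\xi\|^2\le C\sqrt\theta$ and $\mathbb E\|\xi\|^4\le C\theta$. The law of $\xi$ is a mixture of uniform laws on centered balls, so Assumption 1 gives $c\le\bar g\le C$ on $\mathcal K$. This proves (ii).

In case (b), Taylor expansion in $\xi$ gives, in a fixed neighborhood of $t^*$,
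$$\bar g(t^*)-\bar g(t)=g(t^*)-g(t)+O(\sqrt\theta\,\|t-t^*\|+\theta).$$
Outside that neighborhood, $\bar g(t)\le\bar g(t^*)-c$. This proves (iii).

Finally, whp all sample points satisfy $S\le C(d+L)$ and, by Chernoff's bound, $H_t(r_k^2)=(k/n)(1+O(\sqrt{L/k}))$. Log-concavity of $F_S$ and the central limit theorem give $(\log H_t)'\ge c/\sqrt{d+S}$ on $(0,d+S]$. Thus $|r_k^2-W|\le CL\sqrt{d/k}$. Divide by $\theta_k\ge c/L$ and use $k\ge L^{41}$. ∎

Call $x$ *central* if $S\ge s_0$ and $E(x)$ is at most the $(1-\epsilon/2)$-quantile of $E(X)$. The *cell* of a link from $x$ is the set of locations that are denser than $x$ and closer to it than $b(x)$.

**Lemma 2.** *Suppose $d\theta\ge c$. Let $E$ be strictly increasing in $S$. For $S\le3d$, suppose that it satisfies Lemma 1(i) and oscillates by at most $\sqrt d$ in $t$. In the tree ranked by $E$:*

*(i) whp all cells have mass at most $3L/n$, and all paths from central points have at most $L^{10}$ vertices;*

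*(ii) all but $o_{\mathbb P}(n)$ central points keep their entire paths under every perturbation of the sample scores by at most $L^{-18}\sqrt d/3$.*

*Proof.* Central points have $S\le d+C\sqrt d$. By (6), their scores range over an interval of length at most $C\sqrt{dL}$.

Let $B_x$ be the ball about $x$ with $\mu(B_x\cap\{E<E(x)\})=3L/n$, or the whole space if there is no such ball. A union bound shows that whp $b(x)\in B_x$ for every non-root sample point. This proves the bound on cells.

For central $x$ and $\eta\le L^{-7}$, define
$$Q_\eta(x)=B_x\cap\{|E-E(x)|\le\eta\sqrt d,\ S\ge s_0\}.$$
We claim that
$$n\mu(Q_\eta(x))\le C\eta L^7+1/n.\tag{7}$$

If $a\ge0$ and $\Psi(a)\ge n^{-3}$, then (4) gives $a\le C\sqrt{L/d}$ and $1-a^2\ge\theta^4$. The density $-\Psi'$ then changes by a bounded factor on $[a,a+c\theta^4/\sqrt{dL}]$. Hence $|\Psi'|/\Psi\le CL^{9/2}\sqrt d$, a bound that also holds for $a<0$.

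Fix $t'$. The mass of $B_x$ has density $F'(S')\Psi(a)$ in $S'$, with $a$ given by (5). On $[s_0/2,\,d+C\sqrt d]$,
$$|(\log F')'|\le CL^{3/2}/\sqrt d,\qquad |\partial a/\partial S'|\le CL/d\ \text{ wherever }|a|\le1.$$
The section of $Q_\eta(x)$ at $t'$ involves values of $S'$ in an interval of length at most $C\eta\sqrt d$. Take any such $S'$ with $\Psi(a)\ge n^{-2}$, and put $\ell=L^{-6}\sqrt d$. Throughout $[S'-2\ell,S'-\ell]$, the mass density is at least half its value at $S'$, and the score is below $E(x)$.

The section therefore has mass at most $C\eta L^6$ times that of the corresponding section of $B_x\cap\{E<E(x)\}$, plus $n^{-2}$. Integrating over $t'$ proves (7).

Take $\eta=L^{-8}$. Consider sequences of $\lceil L\rceil+1$ distinct central sample points, each lying in $Q_\eta$ of the previous one. Their expected number is at most $n(C/L)^L\to0$. So whp any $\lceil L\rceil$ consecutive links lower the score by at least $L^{-8}\sqrt d$. This proves (i).

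Now take $\eta=L^{-18}$. Call a vertex $x$ *bad* if $Q_\eta(x)$ contains another sample point. A path without bad vertices is unaffected by the perturbations in (ii).

Let $x$ be the first bad vertex on the path from a given central point, with witness $X_j$. The witness is not an earlier vertex, since its own parent would then make it bad. Deleting $X_j$ therefore preserves the path up to $x$. So $X_j$ lies in $Q_\eta$ of one of the first $L^{10}$ vertices of a path that is independent of $X_j$. Summing over $j$ bounds the probability by $L^{10}(CL^{-11}+1/n)+o(1)=o(1)$. Markov's inequality proves (ii). ∎

Since $\epsilon$ is arbitrary, it suffices to prove the subtree assertion of Theorem 1 for the tree ranked by $E$.

## C Similar Shells

Relabel the points in increasing order of $E$, and put $n'=\lfloor(1-\epsilon)n\rfloor$. Whp the first $n'$ points are central. By (6), we can choose integers $M$ with
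$$\log L+\frac{\Delta^4}{d\theta^2}\ll\log M\ll\min(d,L).\tag{8}$$
Write $N_i=\min(i,M)$. The next lemma says that every possible parent has many competitors on similar shells.

**Lemma 3.** *There is a sequence $\delta_n\to0$ such that whp the following holds for all $w<i\le n'$. We have $S_i\ge S_w/2$, and at least $N_i/2$ indices $j<i$ satisfy*
$$|S_j-S_w|+\Delta^2\Big|\|T_i-T_j\|^2-\|T_i-T_w\|^2\Big|\le\delta_nS_w\sqrt{\frac{\log N_i}{d}}.\tag{9}$$
*If $w<M$, then every $j<N_i$ satisfies (9).*

*Proof.* Let $S_{(1)}\le\dots\le S_{(n)}$ be the sorted squared norms. By Lemma 1(i) and (ii), a point can precede one of squared norm $S\le2d$ only if its own squared norm is at most $S+C\Delta^2$. It follows that $|S_i-S_{(i)}|\le C\Delta^2$ for $i\le n'$. Since $S_w\ge cd\theta\gg\Delta^2$, we get $S_i\ge S_w/2$.

*Suppose $w\ge M$.* Take $w/2<j\le w$. Whp $F(S_{(l)})\in[l/(2n),2l/n]$ for all $l\ge M/2$. By (3), $\log(S_{(w)}/S_{(j)})\le C/\sqrt d$. The remaining contributions to (9) are $O(\Delta^2)$, which is $o(\theta\sqrt{d\log M})$ by (8).

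*Suppose $w<M$.* Put $N=N_i$, and let $\kappa\to\infty$ sufficiently slowly.

In case (a), $\Delta^2=o(S_w/\sqrt d)$. Whp $F(S_{(N)})\le\kappa NF(S_{(1)})$ for all $N$, and $F(S_{(M)})\le n^{-1/2}$. By (3) and (8), uniformly in $2\le N\le M$,
$$\log\frac{S_{(N)}}{S_{(1)}}\le\frac{C\log(\kappa N)}{\sqrt{d\min(d,L)}}=o\Big(\sqrt{\frac{\log N}{d}}\Big).$$
This gives (9).

In case (b), put $u_j=1+\|T_j-t^*\|^2/\theta$. Let $S_N^\circ$ be the $N$-th smallest squared norm among points with $u_j\le2$. Whp, for all $N\le M$ and all $j$,
$$n\theta^{q/2}F(S_N^\circ)\le\kappa N,\qquad n\theta^{q/2}F(S_j)\ge\frac1{\kappa u_j^q}.$$
The first is a bound on uniform order statistics. The second fails with probability at most $\kappa^{-1}\theta^{-q/2}\,\mathbb E(1+\|T-t^*\|^2/\theta)^{-q}\le C/\kappa$.

By (1), $S_M^\circ\le Cd\theta$. By (2), $F'/F\ge c/\theta$ below that value. Hence
$$S_N^\circ-S_j\le C\theta\log(\kappa Nu_j).$$
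At least $N$ points have score at most $E(t^*,S_N^\circ)+C\theta$. For $j\le N$, Lemma 1(iii) therefore gives
$$c\theta u_j\le E(t^*,S_N^\circ)-E(t^*,S_j)+C\theta.$$
Together with Lemma 1(i), these inequalities imply $u_j\le C\log(\kappa N)$ and $|S_j-S_N^\circ|\le C\theta\log(\kappa N)$. The left side of (9) is thus at most
$$C\theta\log(\kappa N)+C\Delta^2\sqrt{\theta\log(\kappa N)}=o(\theta\sqrt{d\log N}),$$
where we used $\log M=o(d)$ and $\Delta^4=o(d\theta)$. ∎

## D Proof of Theorem 1

Condition on shells for which Lemma 3 holds and all paths from $[n']=\{1,\dots,n'\}$ have at most $L^{10}$ vertices with conditional probability $1-o(1)$. Such shells occur whp. Only the directions remain random, and we work with the tree on $[n']$. Below, $m$ is a large fixed integer, and constants do not depend on it.

### D.1 Possible Parents

For $i>m$, choose $D_i$ so that
$$\psi_{iw}=\mathbb P(\|X_i-X_w\|^2\le D_i)\quad\text{satisfies}\quad\sum_{w<i}\psi_{iw}=N_i^{0.01}.$$

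**Lemma 4.** *For large $n$, $\psi_{iw}\le N_i^{-0.9}$ whenever $i>m$ and $w<i$.*

*Proof.* Suppose not, and put $N=N_i$. By (4), the threshold (5) for $w$ is at most $\sqrt{1.8\log N/(d-1)}$. By Lemma 3, at least $N/2$ indices $j<i$ have thresholds at most $\sqrt{1.85\log N/d}=o(1)$. Integrating the density in (4) over an interval of length $d^{-1/2}$ gives $\psi_{ij}\ge N^{-0.95}$ for each of them. Their sum exceeds $N^{0.01}$, a contradiction. ∎

### D.2 Paths Do Not Merge Early

Start at a uniform vertex of $[n']$, and stop its path $A$ at the first vertex in $[m]$, called its *entry*. The other vertices of $A$ are *inner*. Call $A$ *tame* if:

1. the link from each inner vertex $i$ has squared length at most $D_i$;
2. for each $I\le M$, at most $I^{0.2}$ inner vertices have $N_i\le I$.

We first show that
$$\mathbb P(A\text{ is not tame})\le C/m+o(1).\tag{10}$$
The first condition fails with probability at most $\sum_{m<i\le n'}e^{-N_i^{0.01}}\le C/m+o(1)$.

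For the second, consider the dyadic blocks $(I,2I]$ with $I=m,2m,\dots$ and $I\le M$. Put $r=\lceil I^{0.15}\rceil$. By Lemma 4, the expected number of decreasing $r$-vertex chains in a block whose steps obey the first condition is at most
$$\binom IrI^{-0.9(r-1)}\le I(eI^{-0.05})^r.$$
These bounds sum to at most $C/m$. In the absence of such chains, the second condition holds for $I<M$. For $I=M$, it follows from $L^{10}\le M^{0.2}$. This proves (10).

For $w\notin A$, let $\mathcal O_w(A)$ be the set of directions that would put $X_w$ in a cell of $A$. Write $|\cdot|$ for uniform measure on the sphere, and put $\bar N_w=\max(N_w,m)$. For tame $A$, Lemma 4 and dyadic summation give
$$|\mathcal O_w(A)|\le\sum_{i\text{ inner},\ i>w}N_i^{-0.9}\le C\bar N_w^{-0.7}.\tag{11}$$
Set $\phi_w(A)=1$ if $w\in A$, and $\phi_w(A)=|\mathcal O_w(A)|$ otherwise. Let $G_w=\mathbb E[\phi_w(A);A\text{ tame}]$. Then
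$$G_w\le C\bar N_w^{-0.7},\qquad \sum_wG_w\le CM^{0.21}.\tag{12}$$

The second bound follows from tameness and the choice of $D_i$. For the first, it remains to bound $\mathbb P(w\in A,\ A\text{ tame})$. The path starts at $w$ with probability $1/n'$. Otherwise, its portion before $w$ is an initial segment of the path obtained by deleting $w$, which is independent of $U_w$. Take the longest initial segment of that path whose indices exceed $\max(w,m)$ and which obeys the second tameness condition. Then $U_w$ must lie in a union of caps whose measure is bounded as in (11). This proves (12).

Splitting the sum at $m$ and $M$ yields
$$\sum_wG_w^2\le Cm^{-0.4}.\tag{13}$$

**Lemma 5.** *Let $p_j$ be the fraction of $[n']$ with entry $j$. Then $\mathbb E\sum_{j\le m}p_j^2\le Cm^{-0.4}+o(1)$.*

*Proof.* The expectation is the probability that paths from two independent uniform starts have the same entry. Given $A$ and its directions, the other directions are independent and uniform on the complements of the sets $\mathcal O_w(A)$. We may therefore construct the sample as follows.

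Draw $A$ with its directions, and independently draw a full family $U'$ of independent uniform directions. For $w\notin A$, keep $U_w=U_w'$ unless $U_w'\in\mathcal O_w(A)$. In that case, redraw $U_w$ uniformly from the complement. Call $w$ *altered* if it lies on $A$ or was redrawn.

Let $A'$ be the path from the second start, computed using $U'$. Say that an altered vertex $w$ *interferes* if $w\in A'$ or $U_w\in\mathcal O_w(A')$. If none interferes, then $A'$ is also the second path under $U$, and it is disjoint from $A$.

The law of $A$ is invariant under simultaneous rotation of its directions. Hence, given $U'$ and the second start, the probability that $A$ is tame and $w$ is altered equals $G_w$. On this event $U_w$ has density at most 2. This follows from rotation invariance when $w\in A$, and from (11) when $w$ is redrawn.

The conditional probability that $A$ is tame and $w$ interferes is thus at most $2G_w\phi_w(A')$. Interference with both paths tame has probability at most $2\sum_wG_w^2$. Now apply (10) and (13). ∎

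### D.3 The Top of the Tree

Apply Gram–Schmidt to $U_1,\dots,U_m$, obtaining $\tilde U_1,\dots,\tilde U_m$. By rotation invariance, this is a uniform orthonormal frame, independent of the Gram matrix of $U_1,\dots,U_m$. Define *modified entries* by using this frame in place of the first $m$ directions. The original tree on $[m]$ depends only on the Gram matrix, so it is independent of the modified entries.

**Lemma 6.** *The tree on $[m]$ converges in law to the uniform recursive tree, in which each vertex independently chooses a uniform predecessor. The modified and original entries agree for all but $o_{\mathbb P}(n)$ vertices.*

*Proof.* Fix $m'>m$. The variables $\sqrt d\langle U_i,U_j\rangle$, $j<i\le m'$, converge jointly to independent standard normals. By Lemma 3, whp each $i\le m'$ chooses the predecessor with the largest inner product. This proves the first assertion.

For $j\le m<i\le m'$, we have $\sqrt d\langle U_i,\tilde U_j-U_j\rangle\to0$ in probability. So whp the parents of the vertices in $(m,m']$ are unchanged.

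Now stop a random path upon entering $[m']$. By (10) and (12) with $m'$ in place of $m$, it is tame and avoids $[m]$, except with probability $Cm(m')^{-0.7}+o(1)$. It then equals the path $A^\circ$ computed after deleting $[m]$.

Each $\tilde U_j$ is uniform and independent of $A^\circ$. By (11), the probability that $A^\circ$ is tame and some $\tilde U_j$ lies in $\mathcal O_j(A^\circ)$ is at most $Cm(m')^{-0.7}$. Outside these events the entry is unchanged. Let $n\to\infty$ and then $m'\to\infty$. ∎

### D.4 Completing the Proof

Fix a class. Let $\chi_i$ be its indicator at vertex $i$, minus its empirical proportion in $[n']$. Let $V_j$ be the sum of $\chi_i/n'$ over vertices with modified entry $j$. Then $\sum_jV_j=0$, and Lemmas 5 and 6 give
$$\mathbb E\|V\|^2\le Cm^{-0.4}+o(1).$$

In a uniform recursive tree, subtree sizes evolve as Pólya urns. A vertex $j>v$ descends from $v$ with probability $1/v$, and two distinct such vertices both do so with probability $2/(v(v+1))$. For such a tree, independent of $V$,
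$$\mathbb E\Big[\Big(\sum_{j>v,\ j\in\mathcal T_v}V_j\Big)^2\,\Big|\,V\Big]\le\frac{\|V\|^2}{v}+\frac{2}{v(v+1)}\Big(\sum_{j\le v}V_j\Big)^2\le\frac{3\|V\|^2}{v}.$$
Include the term $V_v$ and sum over $v\le m$. A subtree rooted at $v>m$ has a single entry, so its relative size is at most $\max_jp_j$. Lemmas 5 and 6 therefore give
$$\mathbb E\max_{v\le n'}\Big(\frac1{n'}\sum_{i\in\mathcal T_v\cap[n']}\chi_i\Big)^2\le Cm^{-0.4}\log m+o(1).$$
Let $n\to\infty$ and then $m\to\infty$. Restoring the last $n-n'$ points, and replacing the empirical proportion by the class weight, changes each sum by at most $3\epsilon n+o_{\mathbb P}(n)$. Letting $\epsilon\to0$ proves the subtree assertion.

Finally, take any set of centers and any matching of clusters to classes. Retain only the root and the at most $J$ matched centers. Each matched cluster lies in its own part of the resulting partition, and each part is a subtree with at most $J$ disjoint subtrees removed. Uniformly over all choices, a part $P$ thus contains $\pi_j|P|+o_{\mathbb P}(n)$ points of class $j$.

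The accuracy is therefore at most $\max_j\pi_j+o_{\mathbb P}(1)$, and a single cluster attains this value. ∎

## E Proof of Theorem 2

Fix a class, let $x^+$ be its densest sample point, and build the tree on this class alone. It suffices to show that, for a uniformly chosen central point of this class, whp no cell on its path contains a *foreign* sample point, meaning one from another class.

**Step 1: link lengths.** Put $\bar\theta=\max(\theta,d^{-2})$. The *core* consists of the signals in this class for which $\log g$ is within $\bar\theta$ of its class maximum. By Assumption 1, it has probability at least $c\bar\theta^q$.

Let $\rho^2=C_1d\bar\theta$, with $C_1$ large. We claim that whp every class point other than $x^+$ with $S\le2d$ has a denser class point whose noise vector is within $4\rho$ of its own. This is immediate if $\rho^2>16d$.

Otherwise, by (1), a ball of radius $\rho/2$ centered in $B(0,\sqrt{2d})$ contains on average at least $2^d$ noise vectors of core points. A union bound over a net of size $e^{O(d\log d)}$ shows that whp every ball of radius $\rho$ with such a center contains one.

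If $\|y\|\ge2\rho$, move $y$ toward the origin by $2\rho$ and apply this fact. We obtain a denser point within noise distance $3\rho$. In particular, the noise norm of $x^+$ is below $2\rho$, so $x^+$ serves for all remaining points. This proves the claim.

Squared link lengths on our path thus satisfy $D\le16\rho^2+\gamma^2\Delta^2/4$. If $16\rho^2<\gamma^2\Delta^2/2$, no cell reaches another class, and we are done. Otherwise,
$$\bar\theta=\theta,\qquad 1\le\Delta^2\le Cd\theta,\qquad D\le Cd\theta.$$
The hypothesis of the theorem now gives $h+\theta\sqrt{d\log L}=o(\Delta^2)$. By Lemma 2(i), applied to the class sample, whp the path has at most $L^{10}$ vertices, and each cell has mass at most $CL/n$ within the class.

**Step 2: foreign caps.** For a link from $x$ with squared length $D$, write the cap fraction in (5) as $\Phi(v)=\Psi(1-v)$, where
$$v=\frac{D-\Delta^2\|t-t'\|^2-(\sqrt S-\sqrt{S'})^2}{2\sqrt{SS'}}.\tag{14}$$
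Put $\eta=c_1\Delta^2/(d\theta)\le1/2$, with $c_1$ small. We claim that whp $v\le1-\eta$ for every link on the path and every foreign shell with $S'\ge s_0$.

We may assume $v>0$, so that $|\sqrt S-\sqrt{S'}|\le\sqrt D$. If $S$ exceeds a large multiple of $d\theta$, then $v\le1/2$. Suppose therefore that $S\le Cd\theta$.

Whp some core point has squared norm $S^\circ$ with $nF(S^\circ)\le L^{q+1}$. By (3), the squared noise norm of $x^+$ is at most $S^\circ+2\theta\le s_0+O(\theta\sqrt d)$.

The path before $x^+$ is an initial segment of the path computed with $x^+$ deleted. By (4) and a union bound, whp all its directions have inner product at least $-\sqrt{30\log L/d}$ with that of $x^+$. Hence
$$D\le\|x-x^+\|^2\le S+s_0+\gamma^2\Delta^2/4+o(\Delta^2).$$
Since $\|t-t'\|\ge\gamma$, equation (5) gives $1-v\ge c\Delta^2/(d\theta)$. This proves the claim.

**Step 3: comparison with the core.** Take a foreign shell $(t',S')$ denser than $x$, with $S'\ge s_0$ and $v>0$. For any core signal $t''$, the shell $(t'',S'')$ with $S''=S'-2h-2\theta$ is also denser than $x$. Moreover,
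$$F'(S')/F'(S'')\le(S'/S'')^{d/2}\le e^{C(1+h/\theta)}.$$

Passing to this shell increases the numerator of (14) by at least $3\gamma^2\Delta^2/4-C(h+\theta)$, and decreases the denominator. The original numerator is at most $Cd\theta$. The new cap parameter is therefore at least $(1+\eta)v$.

By (4) and [17], $\log\Phi$ is concave in $\log v$. Since $v\le1/(1+\eta)$,
$$\frac{\Phi(v)}{\Phi((1+\eta)v)}\le\frac{\Phi(1/(1+\eta))}{\Phi(1)}\le2e^{-cd\eta^2}.$$

Integrate this comparison over foreign shells and average over the core, whose probability is at least $cL^{-q}$. Given the class labels, the foreign points are independent of the path. On the preceding events, the expected number of them with $S'\ge s_0$ in its cells is at most
$$L^C\exp\Big(\frac{Ch}{\theta}-\frac{c\Delta^4}{d\theta^2}\Big).$$
This tends to zero by hypothesis. Markov's inequality, followed by $\epsilon\to0$, completes the proof. ∎

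## F Proof of Proposition 1

By (1), whp the squared nearest-neighbor distance $D$ of $X_1$ is at most $Cd\theta+C=o(d)$. Let $(t,S)$ be the shell of $X_1$. Given $X_1$ and $D$, the signal of the nearest neighbor has density proportional to
$$g(t')\,F_S'(D-\|t-t'\|^2).$$
For $0<s\le D$, we have $(\log F_S')'(s)\ge(d-2-s)/(2s)$, which tends to infinity uniformly. Signals in the same class satisfy $\|t-t'\|^2\le\gamma^2/4$, while all others satisfy $\|t-t'\|^2\ge\gamma^2$. The conditional probability of another class therefore tends to zero. ∎
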